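# Exact orders of loss for long-horizon clearing restless bandits with a terminal allowance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zayas-Cabán, Jasin and Wang (2019) studied a restless multi-action bandit problem that penalizes the number of bandits ending in undesirable states in excess of an allowance. At scale $\theta$ and fixed horizon, their randomized assignment control (RAC) costs $O(\sqrt{\theta\ln\theta})$ more than a linear programming (LP) bound. We determine how far this can be improved when every bandit eventually leaves, the horizon is at least a constant multiple of $\ln\theta$, and the LP solution meets the allowance exactly and satisfies uniqueness and nondegeneracy conditions.

The answer depends on two spectral radii. The bandits that can still be steered decay at rate $\rho_R$, and the remaining bandits with uncertain outcomes decay at rate $\rho_Q$. If $0<\rho_R<\rho_Q$ and the relevant communicating classes have distinct rates, the optimal cost exceeds the LP bound by $\Theta(\theta^\beta)$, where
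$$\beta=\frac{\ln(\rho_Q/\rho_R)}{\ln(\rho_Q/\rho_R^2)}.$$
Every $\beta\in(0,1/2)$ occurs with five states and two actions. Under the same conditions, we find the exact order of the least loss when the population may be reviewed only $K$ times after an initial phase, uniformly in $K$. Finally, for a dynamic population, we show that the worst-case gap over $T$ periods has order $T^2\sqrt\theta$, and that the dependence on $T$ in the published guarantee is incorrect.

*Keywords:* Restless bandit; lower bound; linear programming relaxation; terminal penalty; spectral radius; limited adaptivity

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 60J20, 90B36

## 1. Introduction

We prove matching lower and upper bounds for a restless multi-armed bandit problem (RMABP) with a terminal allowance. In an RMABP, many independent Markov decision processes, called bandits, share an activation budget in each period. Zayas-Cabán, Jasin and Wang (2019), henceforth ZJW, added a second link between the bandits. A certain number of them may end in an undesirable state, such as machine failure or abandonment, and each additional one is penalized. ZJW also allowed the horizon to grow with the population. Their control, RAC, solves one LP and then randomizes the action of each bandit separately.

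RAC makes no attempt to correct the number of undesirable outcomes as the process unfolds. We ask how much can be gained by doing so in a *clearing* system, in which every bandit eventually exits.

The answer comes from comparing two shrinking populations. At time $t$, about $\theta\rho_R^t$ bandits can still reach a state in which the LP is indifferent between two actions. These bandits can correct the forecast of the terminal count at no loss. About $\theta\rho_Q^t$ other bandits still have uncertain outcomes, and they will add noise of order $(\theta\rho_Q^t)^{1/2}$. If $\rho_R<\rho_Q$, the ability to correct runs out before the noise does. The two quantities cross at the level $\theta^\beta$.

The paper makes three contributions. The first two require Assumptions 1–3 below, an allowance that the LP meets exactly, distinct class rates, and $0<\rho_R<\rho_Q$.

1. For all horizons $T\ge C_0\ln\theta$, the gap between the optimal cost and the LP bound is $\Theta(\theta^\beta)$. This holds for every instance satisfying the conditions. The exponent can be any real number in $(0,1/2)$, and in our example the phenomenon survives perturbation of the costs and the positive transition probabilities.

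2. We find the exact order, including logarithmic factors, for controls that review the population $K$ times after a fixed initial phase. One formula covers $K=0$, which includes RAC, through $K=\infty$. Order $\ln\ln\theta$ reviews are necessary and sufficient to attain $O(\theta^\beta)$.

3. With Poisson arrivals and bounded data, the worst-case gap is $\Theta(T^2\sqrt\theta)$. The example that attains it contradicts the dependence on $T$ claimed in Theorem 2 of ZJW.

Section 2 discusses earlier work, and Section 3 sets up the model. The main theorem is in Section 4, followed by an example in Section 5. Section 6 treats arrivals, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2. Related literature

The many-bandit regime goes back to Whittle (1988) and Weber and Weiss (1990). For a fixed horizon, Hu and Frazier (2017) obtained a total loss of $o(\theta)$, ZJW obtained $O(\sqrt{\theta\ln\theta})$, and Brown and Smith (2020) obtained $O(\sqrt\theta)$. Ghosh *et al.* (2023) proved square-root bounds with multiple actions and showed that they are tight for their algorithm.

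Under nondegeneracy, Zhang and Frazier (2021) reduced the loss to $O(1)$, and Gast *et al.* (2024) made it exponentially small apart from rounding. Yan *et al.* (2024) gave a degenerate instance with LP gap $\Theta(\sqrt\theta)$. They also gave a policy within a polylogarithmic total cost of the true optimum when the LP solution is unique. For the average-reward criterion, Hong *et al.* (2024) gave conditions for an exponentially small gap, together with square-root examples when the conditions fail.

Our budgets are nondegenerate in the sense of the finite-horizon papers. The intermediate exponents come from combining ZJW's terminal allowance with a growing horizon. We know of no earlier result that determines such exponents for an RMABP.

The closest phenomenon is in the multisecretary problem. Besbes *et al.* (2022) found a continuum of worst-case regret exponents, determined by the behavior of the value distribution near gaps in its support. Their polynomial lower bounds use infinitely many types. Our model has finitely many states, and the exponent comes from the dynamics.

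Our upper bound borrows an idea from re-solving in revenue management: make each correction while the remaining capacity to correct still exceeds the accumulated error. See Reiman and Wang (2008), Jasin and Kumar (2012), Bumpensanti and Wang (2020), and Li *et al.* (2024). The last two obtain bounded regret with doubly logarithmically many re-solves. Our lower bound handles adaptive review times by a pigeonhole argument like that of Gao *et al.* (2019) for batched bandits. We fill tight budgets as in Zhang and Frazier (2021) and Gast *et al.* (2024), and we compare with a budget-free system as in ZJW.

## 3. Fixed population model

There are $J$ *live* states, a desirable exit state, and an undesirable exit state $\mathsf u$. The exit states are absorbing and costless, and admit only the passive action. In a live state $i$, action $a\in\{0,\dots,A\}$ costs $c_i^a$ and leads to state $j$ with probability $p_{ij}^a$. Action $0$ is passive and the others are active. Given the actions, bandits move independently.

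Initially, $\theta n_j$ bandits are in live state $j$. At most $\theta b_t$ bandits may be active in period $t$. Here $\theta$, $n_j$ and $b_t\ge1$ are integers, and $n_{\rm tot}=\sum_jn_j$. If $X$ bandits are in $\mathsf u$ after period $T$, the terminal cost is $\phi(X-\theta m)^+$, where $\phi>0$.

Let $V^\pi$ be the expected total cost of a feasible nonanticipating control $\pi$, and let $V^S=\inf_\pi V^\pi$. The LP bound $V^D\le V^S$ is $\theta$ times the value of
$$
\begin{aligned}
\min_{x\ge0}\quad&\sum_{t,j,a}c_j^ax_j^a(t)+\phi\,(H(x)-m)^+,\qquad H(x)=\sum_{t,j,a}x_j^a(t)p^a_{j\mathsf u},\\
\text{such that}\quad&\sum_ax_j^a(1)=n_j,\qquad\sum_ax_j^a(t+1)=\sum_{i,a}x_i^a(t)p_{ij}^a,\qquad\sum_j\sum_{a\ge1}x_j^a(t)\le b_t.
\end{aligned}\tag{1}
$$

A *rule* chooses the actions of one bandit using only its own past and private coin tosses. The letters $c$ and $C$ denote positive constants that may depend on the instance, but not on $\theta$, $T$, the number of reviews, or the control. We write $f\asymp f'$ if $cf'\le f\le Cf'$.

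**Assumption 1** (Clearing). Under every stationary deterministic rule, a bandit exits with probability one from every state.

A bandit then exits within $J$ periods with probability at least $c$, whatever actions it receives. Hence it survives $n$ further periods with probability at most $C\bar\rho^{\,n}$, for some $\bar\rho\in(0,1)$.

Put $C_0=1/\ln(1/\bar\rho)$. If $T\ge C_0\ln\theta$, then truncating a control at $T$, or extending it passively beyond $T$, changes its expected cost by $O(1)$. The same holds for scaled LP solutions. **We therefore state the remaining assumptions and all lemmas for $T=\infty$.**

By compactness, (1) has an optimal solution $x^*$. Put $n_j^*(t)=\sum_ax_j^{*,a}(t)$. Only finitely many budgets are tight at $x^*$. Let $t_0$ be the period following the last tight one, with $t_0=1$ if there is none. From $t_0$ on, the budget slacks are bounded away from zero. Define
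$$y_j^{*,a}=\sum_{t\ge t_0}x_j^{*,a}(t).$$

**Assumption 2** (Nondegeneracy). In each period with a tight budget, $x^*$ gives some state both positive passive mass and positive active mass.

**Assumption 3** (Uniqueness up to timing). Every optimal solution of (1) agrees with $x^*$ before $t_0$ and has the same totals $y^*$.

Assumptions 1–3 are in force throughout Sections 3 and 4. Call action $a$ *supported* in state $j$ at time $t$ if either $t<t_0$ and $x_j^{*,a}(t)>0$, or $t\ge t_0$ and $y_j^{*,a}>0$. A bandit is *clean* at time $t$ if all its earlier actions in live states were supported.

For a control $\pi$, let $N_{\rm off}$ be the number of unsupported actions applied to live bandits. Let $N_{\rm idle}$ be the total unused budget in the periods that are tight at $x^*$. Let $\theta y^\pi$ be the vector of expected state–action counts from $t_0$ on.

**Lemma 1.** *If $H(x^*)=m$, then, uniformly over feasible controls,*
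$$V^\pi-V^D\asymp\mathbb E\big[N_{\rm off}+N_{\rm idle}+|X-\theta m|\big],\qquad\theta\|y^\pi-y^*\|\le C(V^\pi-V^D).$$
*If $H(x^*)<m$ or $H(x^*)>m$, the same holds with $|X-\theta m|$ replaced by $(X-\theta m)^+$ or $(\theta m-X)^+$, respectively.*

Let $\mathbb S$ be the set of live states with positive mass under $y^*$.

**Lemma 2.** *From $t_0$ on, every state in $\mathbb S$ has one supported action, except possibly one state $j^*$, which has two, say $a_0$ and $a_1$. If $j^*$ exists, let $\sigma_i$ be the stationary supported rule that uses $a_i$ there. Then:*

*(a) $H(x^*)$ lies strictly between the two values of $H$ obtained by following $x^*$ before $t_0$ and $\sigma_0$ or $\sigma_1$ afterwards;*

*(b) if $h(j)$ is the probability of reaching $\mathsf u$ from $j$ under $\sigma_0$, then $\Delta:=\sum_j(p^{a_1}_{j^*j}-p^{a_0}_{j^*j})h(j)\ne0$, where the sum includes the exit states.*

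If there is no $j^*$, let $\sigma_0=\sigma_1$ be the unique supported rule, and define $h$ in the same way. Extend these rules arbitrarily outside $\mathbb S$. Consider the directed graph on $\mathbb S$ whose edges are the possible transitions under supported actions, and define
$$R=\{j\in\mathbb S:j^*\text{ is reachable from }j\},\qquad Q=\{j\in\mathbb S\setminus R:0<h(j)<1\}.$$
The set $R$ contains $j^*$, and is empty if there is no $j^*$. A clean bandit outside $R$ cannot enter $R$ while remaining clean. The same is true of $R\cup Q$.

The *rate* of a communicating class is the larger of the spectral radii of the transition matrices of $\sigma_0$ and $\sigma_1$, restricted to that class. Let $\rho_R$ and $\rho_Q$ be the largest rates in $R$ and $Q$, with value $0$ for an empty set.

The instance is *simple* if no two classes in $R\cup Q$ have the same positive rate. For $\mathbb B\in\{R,R\cup Q\}$, a number $\rho\in(0,1)$ is *admissible for $\mathbb B$* if it exceeds every rate in $\mathbb B$, or if the instance is simple and $\rho$ equals the largest of them.

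**Lemma 3.** *(a) For each class of rate $\lambda>0$, there is an $i$ such that a bandit following $\sigma_i$ from any state of the class stays in it for $n$ periods with probability at least $c\lambda^n$.*

*(b) Let $\rho$ be admissible for $\mathbb B$. For $s\ge t_0$, let $W_s$ count the pairs (bandit, period $t\ge s$) in which the bandit is clean and in $\mathbb B$. There is a $\kappa_0>0$ such that*
$$\mathbb Ee^{\kappa W_s}\le\exp(C\kappa\theta\rho^s)\qquad\text{for }0\le\kappa\le\kappa_0.$$

*(c) For every sufficiently large fixed $t_1$, the probability that $\theta$ or more bandits are live at $t_1$ is at most $e^{-\theta/2}$.*

*Parts (b) and (c) hold under every control, whether or not it respects the budgets.*

Lemmas 1–3 are proved in Appendix A.

## 4. Controls with a limited number of reviews

Fix any $t_1\ge t_0$ as in Lemma 3(c). Once fewer than $\theta$ bandits are live, no budget can bind, and the allowance is the only link between them.

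**Definition.** A *$K$-review control* is a feasible control that is unrestricted before $t_1$ and has the following form on the event that fewer than $\theta$ bandits are live at $t_1$. At $t_1$, and at no more than $K$ later times called *reviews*, the decision maker sees the entire history. She then chooses the time of the next review, if any, and gives each bandit a rule to follow until that time.

Let $V^K$ be the infimum of the cost over these controls, and put $V^\infty=V^S$. RAC is a $0$-review control for every choice of buffer and ordering.

To state the bounds, take numbers $0<\mu\le\nu<1$ and define, for $k\in\{0,1,\dots,\infty\}$,
$$r=\frac{\ln\nu}{2\ln\mu}\in(0,\tfrac12],\qquad\gamma_k=\frac{r+r^2+\dots+r^k}{2},\qquad l_k=1+r^k\ln\theta,\qquad G_k=\theta^{1/2-\gamma_k}\,l_k^{\gamma_k}.\tag{2}$$
Thus $G_0=\sqrt\theta$ and $G_\infty=\theta^{(1-2r)/(2-2r)}$. The next two lemmas are proved in Appendix B. Their constants may also depend on $\mu$, $\nu$ and $t_1$.

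**Lemma 4.** *Suppose that $H(x^*)=m$, $\nu=\rho_Q$, and $\mu<\nu$ is admissible for $R$. Then $V^K-V^D\ge cG_K$ for all large $\theta$ and all $K\le\infty$.*

**Lemma 5.** *Suppose that $H(x^*)=m$, $\mu=\rho_R>0$, and $\nu$ is admissible for $R\cup Q$. Then $V^K-V^D\le CG_K$ for all large $\theta$ and all $K\le\infty$.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $H(x^*)=m$, the instance is simple, and $0<\rho_R<\rho_Q$. Let $r=\ln\rho_Q/(2\ln\rho_R)$. For all large $\theta$, uniformly over $T\ge C_0\ln\theta$ and $K\in\{0,1,\dots,\infty\}$,*
$$V^K-V^D\asymp\sqrt\theta\left(\frac{1+r^K\ln\theta}{\theta}\right)^{(r+r^2+\dots+r^K)/2}.\tag{3}$$
*In particular,*
$$V^S-V^D\asymp\theta^\beta,\qquad\beta=\frac{\ln(\rho_Q/\rho_R)}{\ln(\rho_Q/\rho_R^2)}.\tag{4}$$

*Proof.* Apply Lemmas 4 and 5 with $\mu=\rho_R$ and $\nu=\rho_Q$, which are admissible because the instance is simple. Truncation and passive extension preserve the number of reviews, so passing to a horizon $T\ge C_0\ln\theta$ changes the gap by $O(1)$. This is negligible because $G_K\ge\theta^\beta$ and $\beta>0$. ∎

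**Remarks 1.** (a) Equation (4) limits every guarantee measured against the LP bound, whatever the control.

(b) For fixed finite $K$, the order in (3) is larger than that in (4). Hence the loss against the *true optimum* is
$$V^K-V^S\asymp\theta^{1/2-\gamma_K}(\ln\theta)^{\gamma_K}.$$
In particular, RAC loses $\Omega(\sqrt\theta)$ against the true optimum on every such instance, however its buffer is chosen.

(c) The ratio of (3) to (4) is bounded exactly when $r^K\ln\theta$ is bounded. Thus $K(\theta)$ reviews attain $O(\theta^\beta)$ if and only if
$$K(\theta)\ge\frac{\ln\ln\theta}{\ln(1/r)}-O(1).$$

The same arguments cover the neighboring cases.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $T\ge C_0\ln\theta$. If $H(x^*)\ne m$, then $V^0-V^D=O(1)$. If $H(x^*)=m$, the following hold as $\theta\to\infty$.*

*(a) If $\rho_R=0<\rho_Q$, then $V^K-V^D\asymp\sqrt\theta$ for all $K\le\infty$.*

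*(b) If $0<\rho_R<\rho_Q$, then $V^K-V^D=\theta^{1/2-\gamma_K+o(1)}$ with $r$ as in Theorem 1, even if the instance is not simple.*

*(c) If $\rho_R>0$ and $\rho_Q\le\rho_R$, then $V^S-V^D\le\theta^{o(1)}$. If the instance is also simple, then $V^S-V^D=O(1)$.*

*Proof.* Use step 1 of Algorithm 1 in Appendix B.2, followed by the RAC probabilities of $x^*$, and stop activating if a budget would be violated. As shown there, before this last modification we have $\mathbb P(|X-\theta H(x^*)|>u)\le Ce^{-cu^2/\theta}$, and the modification has a negligible effect. Lemma 1 gives the first claim and the upper bound in (a).

For the lower bound in (a), no clean bandit is in $R$ from period $t_0+J$ on. Steps 1–3 of Appendix B.1 therefore apply at a fixed time $s$ with $B_s=0$, and give $\Omega(\sqrt\theta)$.

For (b), let $\mu\downarrow\rho_R$ in Lemma 4 and $\nu\downarrow\rho_Q$ in Lemma 5. For (c), let $\nu\downarrow\rho_R$ in Lemma 5. In the simple case we may take $\nu=\rho_R$, which gives $G_\infty=1$. ∎

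## 5. An example

Fix $0<\rho_1<\rho_2<1$. There are two actions and three live states, with $(n_1,n_2,n_3)=(1,1,2)$ and $b_t=1$ for all $t$.

- A bandit in state 1 stays there with probability $\rho_1$ and otherwise exits. The exit is undesirable with probability $1/4$ if the bandit is active in that period, and $3/4$ if it is passive.
- A bandit in state 2 stays there with probability $\rho_2$ and otherwise exits. The exit is undesirable with probability $1/2$ under either action.
- A bandit in state 3 makes a desirable exit after one period.

The active action costs $1$. The passive action costs $2$ in state 3 and $0$ elsewhere. Take $m=(5-\rho_1)/4$ and $\phi>2/(1-\rho_1)$.

If $u_j$ is the total active mass in state $j$, the objective of (1) is
$$4-u_3+u_2+u_1+\phi\Big(\frac{\rho_1}{4}-\frac{(1-\rho_1)u_1}{2}\Big)^+.$$
Since $u_3\le1$, its unique minimizer is $u_3=1$, $u_2=0$, $u_1=\rho_1/(2(1-\rho_1))$. This is attained by spending the first budget on state 3 and then activating half of state 1 in every later period.

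Thus Assumptions 1–3 hold with $t_0=2$, and $H(x^*)=m$. Moreover, $R=\{1\}$, $Q=\{2\}$, $\rho_R=\rho_1$ and $\rho_Q=\rho_2$. As $\rho_1$ ranges over $(0,\rho_2)$, the exponent $\beta$ takes every value in $(0,1/2)$. For instance, $(\rho_1,\rho_2)=(1/3,1/2)$ gives the irrational exponent $\ln(3/2)/\ln(9/2)\approx0.27$.

**Table 1.** Order of $V^K-V^D$ given by Theorem 1 when $\rho_2=1/2$.

| $\rho_1$ | $K=0$ | $K=1$ | $K=2$ | $K=\infty$ |
|---|---|---|---|---|
| $1/4$ | $\theta^{1/2}$ | $\theta^{3/8}(\ln\theta)^{1/8}$ | $\theta^{11/32}(\ln\theta)^{5/32}$ | $\theta^{1/3}$ |
| $1/8$ | $\theta^{1/2}$ | $\theta^{5/12}(\ln\theta)^{1/12}$ | $\theta^{29/72}(\ln\theta)^{7/72}$ | $\theta^{2/5}$ |

The example needs no fine tuning. After a small change in the costs, $m$, $\phi$, or the positive transition probabilities, the running cost and $H$ remain affine in $(u_1,u_2,u_3)$. The minimizer is still determined by $u_3=1$, $u_2=0$ and $H=m$, so Theorem 1 still applies.

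## 6. Dynamic population model

We now drop Assumptions 1–3 and use the model of Section 6 of ZJW. The transitions and the set of undesirable states are arbitrary. Independent Poisson numbers of bandits, with means $\theta\lambda_{jt}$, arrive in state $j$ in period $t$. The rates $\lambda_{jt}$ are added to the flow equations of the LP.

Theorem 2 of ZJW reduces the LP budgets by buffers $\epsilon_t$ proportional to $\sqrt{d\,t\,\theta\ln\theta}$, where $d>0$ is a parameter. It asserts that
$$\frac{V^{\rm RAC}-V^S}{V^S}\le M\left[\frac{T^{3/2}}{\theta^{d/2}}+\sqrt{\frac{dT\ln\theta}{\theta}}\right],\tag{5}$$
with $M$ independent of $T$. For constant budgets, the stated range is that $\theta/\ln\theta$ exceeds a constant multiple of $T$.

**Theorem 2.** *(a) Suppose that the costs lie in $[0,\bar c]$, the integer budgets satisfy $b_t\le\bar b$, and $\sum_j\lambda_{jt}\le\bar\lambda$. Then*
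$$V^S-V^D\le(\bar cT+\phi)\,T\sqrt{\theta\bar b}+\phi\sqrt{\theta(n_{\rm tot}+T\bar\lambda)}.$$

*(b) There is a three-state, two-action instance satisfying the hypotheses of ZJW's Theorem 2 for which $\theta T\le V^D\le2\theta T$ and, as $\theta\to\infty$,*
$$V^S-V^D=(1+o(1))\,\frac{T(T-1)}2\sqrt{\frac{\theta}{2\pi}}$$
*uniformly in $T$. For $d=2$ and $T=\lfloor\sqrt\theta\rfloor$, the left side of (5) tends to infinity, while the bracket on the right tends to zero.*

*Proof.* (a) This is the usual coupling argument. Let all bandits follow the RAC probabilities of the unbuffered LP, ignoring the budgets. The number of activations in period $t$ is a sum of independent indicators and an independent Poisson variable. Its variance is at most its mean, which is at most $\theta b_t$. Its expected excess over the budget is therefore at most $\sqrt{\theta\bar b}$. Likewise, the expected terminal cost exceeds its LP value by at most $\phi\sqrt{\theta(n_{\rm tot}+T\bar\lambda)}$.

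Now refuse activations beyond the budget, and leave every refused bandit passive forever. Couple the other bandits with the budget-free system. The number refused in a period is at most the excess in that system, and each refusal changes the cost by at most $\bar cT+\phi$.

(b) The states are *new*, *chronic* and *discharged*. A new bandit becomes discharged if active and chronic if passive. The last two states are absorbing. New and chronic bandits cost $1$ per period under either action, and discharged bandits cost $0$. There are no initial bandits and no undesirable states, and $b_t=1$. New bandits arrive at rate $1$. To make all rates positive, as ZJW require, the other two states have arrival rate $2^{-t}$.

The LP activates all new mass, so $\theta T\le V^D\le2\theta T$, and it incurs a positive cost in every period. Each new bandit left passive in period $t$ adds $T-t$ to the cost. Hence
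$$V^S-V^D=\sum_{t=1}^T(T-t)\,\mathbb E(\mathrm{Pois}(\theta)-\theta)^+=\frac{T(T-1)}2\cdot\frac{\theta^{\theta+1}e^{-\theta}}{\theta!},$$
and Stirling's formula gives the first claim.

The buffered LP activates at most $\theta-\epsilon_t$ of the new mass $\theta$. So RAC leaves at least $\epsilon_t$ new bandits passive in expectation, and
$$V^{\rm RAC}\ge\sum_t(T-t)\epsilon_t\ge cT^{5/2}\sqrt{\theta\ln\theta}\qquad(T\ge2).$$
The choice $T=\lfloor\sqrt\theta\rfloor$ is in the stated range for large $\theta$. It gives $V^{\rm RAC}\ge c\theta^{7/4}$ and $V^S=O(\theta^{3/2})$. ∎

**Remark 2.** The step that fails in the proof of (5) is ZJW's Lemma 2, which bounds the cost of the buffers by $M\sum_t\epsilon_t$ with $M$ independent of $T$. Here that cost is $\sum_t(T-t)\epsilon_t$. Their asymptotic optimality result for fixed $T$ is not affected.

## 7. Closing remarks

For the clearing systems of Theorem 1, two spectral radii determine both the accuracy of the LP bound and the value of each additional review.

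Several cases remain open. Without Assumption 3, different LP solutions can have different pairs of rates, and a control may combine them. We also have not determined the order when $H(x^*)=m$ and $\rho_R=\rho_Q=0$, or lower bounds for finite $K$ when $\rho_Q\le\rho_R$. Finally, with several allowances, the bandits held back to correct one count may add noise to another.

## Appendix A. Proofs of the results in Section 3

### A.1. Proof of Lemma 1

Let $\mathcal P$ be the polyhedron of nonnegative vectors $v=((x(t))_{t<t_0},y,z)$ that satisfy the constraints of (1) before $t_0$, together with $z\ge H-m$ and
$$\sum_ay_j^a=n_j(t_0)+\sum_{i,a}y_i^ap_{ij}^a.$$
Here $n_j(t_0)$ is the mass in state $j$ at time $t_0$. Both $H$ and the running cost are linear in $v$. Use the running cost plus $\phi z$ as the objective, and let $v^*$ correspond to $x^*$, with $z^*=(H(x^*)-m)^+$.

We claim that $v^*$ is the unique minimizer. Suppose that $v\in\mathcal P$ has no larger objective. By Assumption 1, its totals $y$ are generated by the stationary rule with probabilities proportional to $y_j^a$. The resulting flow satisfies (1), except possibly for the budgets from $t_0$ on. These budgets are uniformly slack at $x^*$, so mixing a small multiple of this flow with $x^*$ gives a feasible, and hence optimal, solution. Assumption 3 and $\phi>0$ then give $v=v^*$.

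On the cone of feasible directions at $v^*$, the objective is therefore positive away from zero. So is the sum of the slacks of the inequalities that are tight at $v^*$. Indeed, if that sum vanished at a direction, the opposite direction would also be feasible. By compactness, both linear functions are comparable to the norm on this cone.

A feasible control gives a point $v^\pi\in\mathcal P$, consisting of its expected counts divided by $\theta$ and of $z=\mathbb E(X-\theta m)^+/\theta$. Its objective is $V^\pi/\theta$. After multiplication by $\theta$, the slacks at $v^\pi$ are as follows.

- The tight nonnegativity constraints on $x$ and $y$ contribute $\mathbb EN_{\rm off}$.
- The tight budgets contribute $\mathbb EN_{\rm idle}$.
- The constraint $z\ge0$, which is tight when $H(x^*)\le m$, contributes $\mathbb E(X-\theta m)^+$.
- The constraint $z\ge H-m$, which is tight when $H(x^*)\ge m$, contributes $\mathbb E(\theta m-X)^+$.

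Applying the comparison to $v^\pi-v^*$ proves the lemma. ∎

### A.2. Proof of Lemma 2

Supported actions lead from $\mathbb S$ only to $\mathbb S$ or to an exit. Moreover, every state of $\mathbb S$ is reachable from the support of $n^*(t_0)$ through supported actions.

Consider the perturbations of $y^*$ that live on its support and preserve the flow equations. They form a space of dimension at least $|\operatorname{supp}y^*|-|\mathbb S|$. A nonzero perturbation that preserved $H$ would be feasible in $\mathcal P$ in both directions, contradicting uniqueness. So $H$ is injective on this space, and the dimension is at most one. This proves the first claim.

If $j^*$ exists, the nonnegative perturbed vectors form a segment with $y^*$ in its interior. The occupation vectors of $\sigma_0$ and $\sigma_1$ lie on this segment. Each vanishes on a supported pair, so each is an endpoint. They are different because both rules reach $j^*$. This proves (a).

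If $\Delta=0$, then $h$ is also harmonic for $\sigma_1$. The two rules would then give the same $H$, contrary to (a). ∎

### A.3. Proof of Lemma 3

(a) Let $P_0$ and $P_1$ be the two matrices restricted to a class that contains an edge. Their sum is irreducible. Brouwer's theorem gives a nonzero $f\ge0$ and a $\lambda>0$ with $\max(P_0f,P_1f)=\lambda f$, coordinatewise. Irreducibility forces $f>0$.

The two matrices differ in at most one row, so $P_if=\lambda f$ for some $i$. It follows that $\lambda$ is the rate of the class. The probability of staying for $n$ periods is at least $c\lambda^n$ under $\sigma_i$. The probability of doing so while receiving only supported actions is at most $C\lambda^n$ under any rule. A class without an edge has rate $0$ and is left after one period.

(b) Let $F_\ell\ge0$ be a function of the state–action path of bandit $\ell$ up to a fixed time. Under any control,
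$$\mathbb E\prod_\ell F_\ell\le\prod_\ell\ \sup_{\text{rules}}\mathbb EF_\ell.\tag{6}$$
To see this, consider the largest conditional expectation of $F_\ell$ that a rule can achieve, given the path of $\ell$ so far. The product of these values over $\ell$ is a supermartingale, because transitions are independent given the actions.

A bandit that is clean and in $\mathbb B$ at time $s$ has been in $\mathbb B$ since $t_0$. It has passed through at most $J$ classes, each once. Multiply the bounds from (a) and sum over the sojourn lengths, whose total is fixed. At most one class has rate $\rho$ and the others have smaller rates, so the probability of this event is at most $C\rho^s$.

A bandit contributes to $W_s$ only on this event. Its contribution $W_{s,\ell}$ is then at most its remaining lifetime, which has a uniformly geometric tail. Hence $\mathbb Ee^{\kappa W_{s,\ell}}\le1+C\kappa\rho^s$ for small $\kappa$. Now apply (6) and monotone convergence.

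(c) Take $t_1$ so large that a bandit is live at $t_1$ with probability at most $1/(4n_{\rm tot})$ under every rule. By (6), the live count $N$ satisfies $\mathbb Ee^N\le e^{(e-1)\theta/4}$. Markov's inequality completes the proof. ∎

## Appendix B. Proofs of the results in Section 4

Write $g=G_\infty$ and $d(s)=\sqrt{\theta\nu^s}$. Since $\gamma_\infty-\gamma_k=\gamma_\infty r^k$ and $\gamma_{k+1}=r(\gamma_k+\frac12)$, the definitions in (2) give, uniformly in $k$,
$$\frac{d(s)}g=\Big(\frac{\theta\mu^s}g\Big)^r,\qquad G_k=g\,e^{\gamma_\infty(l_k-1)}l_k^{\gamma_k},\qquad\frac{G_{k+1}}g\asymp\Big(\frac{G_k\sqrt{l_k}}g\Big)^r.\tag{7}$$
Since $\gamma_\infty(1-r)=r/2$, we also have
$$\frac{G_k}{G_{k'}}\ge\frac{e^{r(l_k-1)/2}}{\sqrt{l_k}}\ge c\,e^{rl_k/4}\qquad\text{for }k<k'.\tag{8}$$
In particular, $g\le G_k\le C\sqrt\theta$.

Fix a large constant $l^*\ge2$, and call $K$ *moderate* if $l_K\ge l^*$. For large $\theta$, the value $K=0$ is moderate, and every moderate $K$ is $O(\ln\ln\theta)$. By (7), $G_K\asymp g$ for the largest moderate $K$ and for all larger $K$. It therefore suffices to prove both lemmas for moderate $K$, together with the lower bound $cg$ for arbitrary controls.

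### B.1. Proof of Lemma 4

Let $Y$ be a sum of independent indicators with variance $\varsigma^2\ge1$. There are absolute constants $c,c_0,x_0>0$ such that, for every real $y$,
$$\mathbb E|Y-y|\ge c\varsigma,\qquad\mathbb P(|Y-y|\ge x\varsigma)\ge e^{-x^2}\quad\text{for }x_0\le x\le c_0\varsigma.\tag{9}$$
The first inequality follows from Hölder's inequality, $\mathbb E(Y-\mathbb EY)^4\le4\varsigma^4$, and $\mathbb E|Y-\mathbb EY|\le2\mathbb E|Y-y|$. The second follows from Kolmogorov's lower exponential inequality (Stout (1974), Theorem 5.2.2(iii)), which gives $\mathbb P(\pm(Y-\mathbb EY)>x\varsigma)\ge e^{-x^2}$ in this range for each sign.

Put $L=N_{\rm off}+|X-\theta m|$. By Lemma 1, it suffices to prove $\mathbb EL\ge cG_K$. We may assume that $V^\pi-V^D\le G_K$, since otherwise there is nothing to prove. Then $\mathbb EN_{\rm off}\le CG_K$ and $\|y^\pi-y^*\|=O(\theta^{-1/2})$.

Construct the process from independent random variables that specify the next state for every bandit, period, state and action. This defines, on one probability space, the path that a bandit would take if it were switched to $\sigma_0$. Let $\mathcal F_s$ contain the history up to the start of period $s$, including the decisions at any review held then.

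*Step 1: many uncertain bandits remain.* Let $\mathbb D\subseteq Q$ be a class of rate $\nu$, and let $N_{\mathbb D}(s)$ be its population at time $s$. Since $y^\pi$ is close to $y^*$, the sum of $\mathbb EN_{\mathbb D}(t)$ over $t\ge t_0$ is at least $c\theta$. By Assumption 1, the periods after a suitable constant $t_2\ge t_1$ contribute at most half of this amount. Since $N_{\mathbb D}\le\theta n_{\rm tot}$, some $t\in[t_0,t_2]$ satisfies $\mathbb P(N_{\mathbb D}(t)\ge c\theta)\ge p_0$, where $p_0>0$ is a constant.

Switch these bandits to $\sigma_0$ at time $t$. By Lemma 3(a), they remain in $\mathbb D$ until time $s$ independently, each with probability at least $c\nu^s$. At most $N_{\rm off}$ of their actual paths differ from the switched paths. The Chernoff and Markov inequalities now give a constant $c_1>0$ such that, for any deterministic times $t_2\le s_0<\dots<s_k$,
$$\mathbb P\big(N_{\mathbb D}(s_i)\ge c_1d(s_i)^2\text{ for all }i\le k\big)\ge p_0-(k+1)e^{-cd(s_k)^2}-\frac{C\,\mathbb EN_{\rm off}}{d(s_k)^2}.\tag{10}$$

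*Step 2: late decisions have little effect.* For $s\ge t_0$, let $X^{[s]}$ be the terminal count obtained by following $\pi$ before $s$ and $\sigma_0$ afterwards. Let $B_s$ be the number of clean bandits in $R$ at time $s$. A bandit that is always clean, and is outside $R$ at time $s$, has the same outcome in $X$ and $X^{[s]}$. Therefore
$$L\ge|X^{[s]}-\theta m|-B_s.\tag{11}$$
By Lemma 3(b) with $\mathbb B=R$, there is a constant $C_1$ such that
$$\mathbb EB_s\le C_1\theta\mu^s,\qquad\mathbb E(B_s-C_1\theta\mu^s)^+\le1/\kappa_0.\tag{12}$$

*Step 3: arbitrary controls.* Here $K=\infty$. Given $\mathcal F_s$, the variable $X^{[s]}$ is a sum of independent indicators. Its variance is at least $cN_{\mathbb D}(s)$, because $0<h<1$ on $\mathbb D$.

For a constant $\varepsilon>0$, let $s$ be the first period with $\theta\mu^s\le\varepsilon g$. By (7), $d(s)\ge(\varepsilon\mu)^rg$. Since $g\to\infty$, the right side of (10) for this single time is at least $p_0/2$ for large $\theta$. Then (9), (11) and (12) give
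$$\mathbb EL\ge c\,d(s)-C_1\theta\mu^s\ge\big(c(\varepsilon\mu)^r-C_1\varepsilon\big)g,$$
where $c$ does not depend on $\varepsilon$. Since $r<1$, the coefficient is positive for small $\varepsilon$.

*Step 4: a moderate number of reviews.* Put
$$\delta=\tfrac12\min_{j\in\mathbb D}\min\{h(j),1-h(j)\},\qquad c_2=\sqrt{c_1\delta(1-\delta)/2},\qquad\chi_k=\tfrac12\sqrt{rl_k}.$$
Set $s_0=t_2$, and write $d_k=d(s_k)$. For $k<K$, let $s_{k+1}$ be the first period with
$$C_1\theta\mu^{s_{k+1}}\le\tfrac12c_2\chi_kd_k.\tag{13}$$
Finally, put $s_{K+1}=\infty$ and $X^{[\infty]}=X$.

The right side of (13) is $o(\theta)$, so the two sides are comparable. By (7),
$$\ln(d_{k+1}/G_{k+1})=r\ln(d_k/G_k)+O(1).$$
Since $d_0\asymp G_0$ and $r<1$, we obtain $d_k\asymp G_k$, with constants independent of $k$ and $l^*$. For large $l^*$, inequality (8) shows that $s_0<\dots<s_K$, and also $\chi_k\ge x_0$.

At least one of the $K+1$ open intervals $(s_k,s_{k+1})$ contains no review. Let $E_k$ be the event that fewer than $\theta$ bandits are live at $t_1$, that $(s_k,s_{k+1})$ is the first such interval, and that $N_{\mathbb D}(s_k)\ge c_1d_k^2$. These events are disjoint. Each $E_k$ belongs to $\mathcal F_{s_k}$, because the next review time has already been chosen. By (10) and Lemma 3(c), $\sum_k\mathbb P(E_k)\ge p_0/2$ for large $\theta$.

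Condition on $\mathcal F_{s_k}$ and suppose that $E_k$ holds. Suppose first that at least half of the bandits in $\mathbb D$ have conditional probability greater than $\delta$ of receiving a further unsupported action. Then
$$\mathbb E[L\mid\mathcal F_{s_k}]\ge cd_k^2\ge cG_K.$$

Otherwise, use the absence of reviews. The variable $X^{[s_{k+1}]}$ is conditionally a sum of independent indicators. For at least half of the bandits in $\mathbb D$, the success probability is within $\delta$ of the value of $h$ at the current state, and so lies in $[\delta,1-\delta]$. The conditional standard deviation is thus at least $c_2d_k$.

If $k=K$, the first part of (9) gives $\mathbb E[L\mid\mathcal F_{s_K}]\ge cG_K$. If $k<K$, the second part applies, because $\chi_k=O(\sqrt{\ln\theta})$ and $d_k\ge cg$. Together with (11), (13) and (8), it gives
$$\mathbb E\big[L+(B_{s_{k+1}}-C_1\theta\mu^{s_{k+1}})^+\,\big|\,\mathcal F_{s_k}\big]\ge\tfrac12c_2\chi_kd_k\,e^{-rl_k/4}\ge cG_K.$$

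Summing over the disjoint events and using (12), we obtain $\mathbb EL+K/\kappa_0\ge cG_K$. Since $K=O(\ln\ln\theta)=o(g)$, the lemma follows. ∎

### B.2. Proof of Lemma 5

Let $K$ be moderate. We construct a control that ignores feasibility on a rare event, and repair it in Step 2.

*Step 1: the control.* Choose a class in $R$ of rate $\mu$, and a state $j_0$ with $n_{j_0}^*(t_0)>0$ from which it is reachable. The *waiting rule* starts at $t_0$ and uses only supported actions. For $J$ periods it tosses a fair coin whenever it is in $j^*$. It then follows the rule $\sigma_i$ that Lemma 3(a) gives for this class.

Starting from $j_0$, a bandit following this rule is in the class at time $t\ge t_0+J$ with probability at least $c\mu^t$. From there it reaches $j^*$ within $J$ periods with probability at least $c$. Hence there is a time $s(t)\in[t,t+J]$ at which it is in $j^*$ with probability at least $c_3\mu^t$.

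Let $\eta>0$ be small and $\Lambda\ge1$ large. These constants are chosen in that order, and before $l^*$. For $1\le k\le K$, put
$$\eta_k=\eta\,2^{k-K-1},\qquad w_k=\big\lceil\Lambda\,2^{K-k}G_{k-1}\sqrt{l_{k-1}}\,\big\rceil.$$
Let $s_k=s(t)$, where $t$ is the last period with $\frac12c_3n^*_{j_0}(t_0)\,\eta_k\theta\mu^t\ge4w_k$. Put $s_{K+1}=\infty$. Then, with constants independent of $\Lambda$,
$$\theta\mu^{s_k}\asymp\Lambda\,4^{K-k}G_{k-1}\sqrt{l_{k-1}}.\tag{14}$$
The right side is at most $\theta^{1/2+o(1)}$. So for large $\theta$ these times exist and exceed $t_1$. By (8), they are strictly increasing if $l^*$ is large.

**Algorithm 1.**

1. Before $t_0$, divide the bandits in each state among its supported actions in the proportions of $x^*$, rounding to integers. In a tight period, use the state from Assumption 2. Switch its bandits between the passive action and a supported active action until exactly $\theta b_t$ bandits are active, or none is left to switch.
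2. At $t_0$, give each live bandit a rule independently. With probability $\eta_k$ it joins *reserve $k$*, which follows the waiting rule before $s_k$ and $\sigma_0$ from $s_k$ on. With probabilities $\zeta_0$ and $\zeta_1$ it follows $\sigma_0$ or $\sigma_1$, respectively. Otherwise it follows the RAC probabilities $x_j^{*,a}(t)/n_j^*(t)$.
3. At time $s_k$, hold a review. Choose $u_k\in\{0,\dots,2w_k\}$ members of reserve $k$ that are in $j^*$, and give them $a_1$ instead of $a_0$ for that period only.

It remains to specify $\zeta_0$, $\zeta_1$ and $u_k$. Let $M_t$ be the conditional expectation of $X$ at the start of period $t$, given the assigned rules, if no further corrections were made.

Choose $\zeta_0,\zeta_1\ge0$ so that $\mathbb EM_{t_0}+\Delta\sum_kw_k$ would equal $\theta m$ if the state counts at $t_0$, including the exit states, had their LP values. The discrepancy to be offset is $O(\eta\theta)+o(\theta)$. By Lemma 2(a), this can be done with $\zeta_0+\zeta_1=O(\eta)+o(1)$. Fix $\eta$ so small that $(\eta+\zeta_0+\zeta_1)n_{\rm tot}$ is less than half of every budget slack from $t_0$ on, for large $\theta$.

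Define the forecast errors before and after review $k$ by
$$Y_k=M_{s_k}+\Delta\sum_{i\ge k}w_i-\theta m,\qquad Y_k'=Y_k+\Delta(u_k-w_k).$$
Put $Y'_0=0$ and $Y_{K+1}=X-\theta m$. Call review $k$ *short* if fewer than $2w_k$ members of reserve $k$ are in $j^*$. At a short review, take $u_k=0$. Otherwise choose $u_k$ to minimize $|Y_k'|$.

*Step 2: feasibility.* The algorithm uses only supported actions. Let $e_t$ be the $\ell_1$ distance between the state counts and their scaled LP values. Before $t_0$, the action counts are within $C(1+e_t)$ of $\theta x^*(t)$. Induction and Hoeffding's inequality give
$$\mathbb P\Big(\max_{t\le t_0}e_t>u\Big)\le Ce^{-cu^2/\theta}\qquad(u>0).\tag{15}$$
Outside an event of probability $Ce^{-c\theta}$, the tight budgets are therefore filled exactly, and the other budgets before $t_0$ are respected. With a failure probability of the same form, the budgets in $[t_0,t_1)$ are respected by Hoeffding's inequality and the choice of $\eta$. The later budgets are respected by Lemma 3(c).

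If a budget is about to be violated, make all bandits passive forever. The result is a feasible $K$-review control. By Assumption 1, the exceptional events contribute $O(\theta e^{-c\theta})$ to the expression in Lemma 1. It remains to prove that $\mathbb E|X-\theta m|\le CG_K$ for the unmodified algorithm.

*Step 3: an error recursion.* Put $Z_k=Y_{k+1}-Y_k'$ for $0\le k\le K$. Since $0<|\Delta|\le1$, a review that is not short gives $|Y_k'|\le\max\{1,|Y_k|-|\Delta|w_k\}$. In all cases,
$$(|Y_k'|-1)^+\le(|Y'_{k-1}|-1)^++(|Z_{k-1}|-|\Delta|w_k)^++2w_k\mathbf 1\{k\text{ is short}\}.$$
Consequently,
$$\mathbb E|X-\theta m|\le1+\mathbb E|Z_K|+\sum_{k=0}^{K-1}\mathbb E(|Z_k|-|\Delta|w_{k+1})^++2\sum_{k=1}^Kw_k\,\mathbb P(k\text{ is short}).\tag{16}$$

Suppose that at least $\theta n^*_{j_0}(t_0)/2$ bandits are in $j_0$ at $t_0$. Earlier reviews do not affect reserve $k$, so the number available at review $k$ dominates a binomial variable with mean at least $4w_k$. Together with (15), this gives
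$$\mathbb P(k\text{ is short})\le e^{-w_k/2}+Ce^{-c\theta}.$$
Since $w_k\ge2^{K-k}$ and $\sum_kw_k=o(\theta)$, the last sum in (16) is $O(1)$.

*Step 4: the noise between reviews.* Put $D_k=\Lambda^r2^{K-k}G_k$. We claim that there are constants $C$ and $\lambda_0>0$, independent of $\Lambda$, such that
$$\mathbb Ee^{\lambda|Z_k|}\le Ce^{C\lambda^2D_k^2}\qquad\text{for }0\le\lambda\le\lambda_0.\tag{17}$$

Given the states at $t_0$, the variable $M_{s_1}$ is a sum of independent variables in $[0,1]$, where $M_\infty=X$. The conditional mean of $Z_0=Y_1$ is at most $e_{t_0}$ in absolute value. Hence (15) and Hoeffding's inequality give $\mathbb P(|Z_0|>u)\le Ce^{-cu^2/\theta}$. This proves (17) for $k=0$.

For $k\ge1$, we have $Z_k=M_{s_{k+1}}-M_{s_k}-\Delta u_k$. This is a sum of centered changes in individual forecasts, over all bandits and all periods in $[s_k,s_{k+1})$. Within a period the changes are conditionally independent. Each has range at most one and vanishes unless the bandit is in $R\cup Q$.

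Take $W=W_{s_k}$ in Lemma 3(b), with $\mathbb B=R\cup Q$. Hoeffding's lemma and Fatou's lemma give $\mathbb E\exp(\pm2\lambda Z_k-\lambda^2W/2)\le1$. By the Cauchy–Schwarz inequality, for $\lambda^2\le2\kappa_0$,
$$\mathbb Ee^{\pm\lambda Z_k}\le\big(\mathbb Ee^{\lambda^2W/2}\big)^{1/2}\le e^{C\lambda^2d(s_k)^2}.$$
Finally, (7), (14) and $4^r\le2$ give $d(s_k)\le CD_k$. This proves (17).

*Step 5: summation.* Taking $\lambda=\lambda_0/D_K$ in (17) gives $\mathbb E|Z_K|\le C\Lambda^rG_K$.

For $k<K$, take $\lambda=c_4\sqrt{l_k}/D_k$. By (7), $D_k\ge c\sqrt{l_k}$, so this is at most $\lambda_0$ for a small constant $c_4$. Since $K$ is moderate, $2^{K-k}\le r^{k-K}\le l_k$. It follows that $D_k\le\Lambda^rg\,e^{2l_k}$. Also $w_{k+1}\ge\frac12\Lambda^{1-r}D_k\sqrt{l_k}$. Using $z^+\le e^{\lambda z}/\lambda$, we obtain
$$\mathbb E(|Z_k|-|\Delta|w_{k+1})^+\le C\Lambda^rg\exp\Big(\big(C-\tfrac12c_4|\Delta|\Lambda^{1-r}\big)l_k\Big).$$
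Fix $\Lambda$ so that the exponent is at most $-l_k$. Since $l_k\ge2^{K-k}$, these terms sum to $O(g)$. Thus (16) is $O(G_K)$. ∎
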